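# A Short Proof of the Incentive Theorem for the Personalized Peer Truth Serum

Claude

*Autonomous unpublished manuscript*

## Abstract

The Personalized Peer Truth Serum (PPTS) of Goel and Faltings pays agents for personal measurements that nobody else can observe. Its main theorem says that truthful reporting is a Bayes-Nash equilibrium with strictly positive expected payoff. The theorem concerns a large population with true cluster labels, where beliefs about each attribute are updated from the measurement of that attribute. Positivity also requires that the clusters differ. In this paper, we derive both conclusions from a single use of the inequality $t\ge 1-e^{-t}$. The only property of a false report that we need is that its exponentiated score averages to one over the clusters. A zero payment has the same property, so positivity needs no separate inequality. We also identify the observations, at most two when the clusters differ, at which the truthful payoff can vanish.

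## 1 Introduction

Data such as body measurements are hard to buy honestly, since the buyer can neither verify a report nor compare it with a second observation of the same object. [Goel and Faltings, 2019] address this by grouping agents into clusters. Their mechanism, PPTS, pays the logarithm of the ratio between a report's density in the agent's own cluster and its density in the whole population. Their Theorem 1 states that this mechanism is Bayes-Nash incentive compatible and that truthful agents expect a strictly positive payment.

The usual analysis of such a score converts it into a statement about predictions. One computes the posterior that the agent would hold if her report were true, and compares it with her actual posterior by means of the Kullback-Leibler (KL) divergence. A second comparison, with the prior, gives positivity.

In this paper, we show that the conversion is unnecessary. Our contributions are as follows:

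- We prove the theorem in its original setting (large population, true cluster labels, attribute-wise posteriors) from **one pointwise inequality**. We use no information-theoretic result.
- We make the positivity claim precise. It holds at every observation if there are at least two clusters and their parameters have a joint density. It holds at all but at most two observations whenever the clusters are not almost surely identical.
- We show that the same inequality bounds the payoff of every strategy profile whose fitted cluster parameters converge to functions of the global factor, with positive variances. Goel and Faltings prove such a bound for affine strategies.

## 2 Related Work

PPTS extends the logarithmic peer truth serum [Radanovic and Faltings, 2015], which builds on the Bayesian truth serum [Prelec, 2004]. The proof outlined by [Goel and Faltings, 2019] uses Bayes' rule to read the score as a reward for predicting the personal factors. Related logarithmic payments are analyzed through the logarithmic scoring rule and the data processing inequality in [Kong and Schoenebeck, 2019] and [Chen *et al.*, 2020]. A recent treatment of the Bayesian truth serum [Mytsyk *et al.*, 2026] also works with KL divergences between posteriors, and bounds the information score of symmetric strategy profiles.

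The idea behind our argument comes from gambling. [Kelly, 1956] studies the division of a unit of wealth among outcomes so as to maximize expected logarithmic wealth. At the optimum, the ratio of any competitor's wealth to the optimal wealth has mean at most one [Cover and Thomas, 2006, Chapter 16]. The pointwise inequality we use also underlies the variational bound on the KL divergence in [Nguyen *et al.*, 2010]. The closest work in peer prediction is [Schoenebeck and Yu, 2020], which uses variational bounds to control the ex-ante payoff of all strategy profiles in a multi-task mechanism.

We claim no novelty for the inequality. Our contribution is to apply it directly to PPTS, one observation at a time, so that it yields both parts of the theorem. None of the cited results is needed in the proofs.

## 3 Settings

We use the settings of [Goel and Faltings, 2019].[^1] Each of $n\to\infty$ agents measures $d$ personal attributes and reports them to a center. Agents maximize their expected reward. A mechanism is *Bayes-Nash incentive compatible* if, when all other agents are truthful, no agent gains by deviating after any observation.

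### 3.1 Belief Model

Fix an agent and an attribute. The *global factor* $G$ determines $K$ clusters, with weights $\alpha_k>0$ summing to one and normal densities $f_k$ with parameters $(\mu_k,\sigma_k^2)$. The agent's prior on $G$ is arbitrary.

Given $G$, she belongs to cluster $C=k$ with probability $\alpha_k$, and her measurement $X$ is then drawn from $f_C$. Her *personal factor* is $L=(\mu_C,\sigma_C^2)$. Given $G$, the other agents are generated independently in the same way. The global density is

$$m(y)=\sum_{k=1}^K\alpha_kf_k(y)=\mathbb E[f_C(y)\mid G]. \tag{1}$$

Here $\mathbb E$ denotes expectation under the prior. After she observes $X=x$, her expectation of a function $Z$ of $(G,C)$ is

$$\mathbb E_x[Z]=\frac{\mathbb E[f_C(x)\,Z]}{p(x)},\qquad p(x)=\mathbb E[f_C(x)]=\mathbb E[m(x)]. \tag{2}$$

An *observation* is any $x$ at which this posterior is defined, that is, $p(x)<\infty$.

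As in the original model, posteriors are *attribute-wise*: (2) is the agent's belief about this attribute's factors, whatever her other measurements are. Section 7 explains why this matters.

## 4 Mechanism (PPTS)

An oracle gives the center every agent's true cluster. For each attribute, the center computes the relative size $\hat\alpha_k$ of cluster $k$. It also computes the normal density $\hat f_k$ with the mean and variance of that cluster's reports. A report $y$ receives the attribute score

$$\log\frac{\hat f_C(y)}{\sum_k\hat\alpha_k\hat f_k(y)}.$$

The cumulative reward is the average of the $d$ attribute scores.

Suppose that the other agents are truthful. By the strong law of large numbers, the estimated weights, means and variances converge to the true ones, and a single report does not affect these limits. As in the original theorem, the payoff is the limiting score. We write it, and its expectation after observing $x$, as

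$$r_y=\log\frac{f_C(y)}{m(y)},\qquad R(x,y)=\mathbb E_x[r_y]. \tag{3}$$

**Example:** Take two equally likely clusters $C=\pm1$ with known distributions $\mathcal N(C,1)$. Then $r_y=Cy-\log\cosh y$ and $\mathbb E_x[C]=\tanh x$, so

$$R(x,y)=y\tanh x-\log\cosh y.$$

An agent who observes $1$ expects about $0.33$ for reporting $1$, and about $0.20$ for reporting $2$. An agent who observes $0$ expects exactly $0$ for the truth.

## 5 Theoretical Properties

A report can be viewed as a bet. It divides one unit of wealth among the clusters and returns $e^{r_y}$. A lie changes the division but cannot change the total. The theorems below make this precise, and their complete proofs are in the appendix.

**Theorem 1** (Goel and Faltings). *Consider PPTS in the large population limit, with true cluster labels and attribute-wise posteriors. Suppose that the other agents are truthful. For every attribute and every observation $x$:*

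*(a) $R(x,y)\le R(x,x)$ for every report $y$. Hence PPTS is Bayes-Nash incentive compatible.*

*(b) $R(x,x)\ge0$, with equality if and only if $f_1(x)=\dots=f_K(x)$ almost surely.*

*In particular, if $K\ge2$ and the cluster parameters have a joint density, the truthful payoff is strictly positive at every observation. Under any prior for which the clusters are not almost surely identical, it is strictly positive at all but at most two observations, and therefore ex ante.*

The proof compares $r_x$ with an arbitrary payment $s$ such that $\mathbb E[e^s\mid G]=1$. Taking $s=r_y$ gives (a), and taking $s=0$ gives (b).

The qualifications on positivity cannot be dropped. Identical clusters pay zero for every report, as Goel and Faltings also note. The example in Section 4 shows that an exceptional observation can occur when the parameters are known.

The identity $\mathbb E[e^s\mid G]=1$ comes from the form of the score, and holds even if the fitted densities are wrong. This gives a bound for profiles in which the other agents lie as well.

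**Theorem 2.** *Keep the large population limit, true cluster labels and attribute-wise posteriors. Consider a strategy profile under which the fitted means and variances of an attribute converge almost surely to functions of its global factor $G$, with positive limiting variances. Then an agent who observes $x$ expects an attribute score of at most $R(x,x)$, whatever she reports.*

The hypothesis holds, for instance, if all agents pass their measurement of the attribute through a common map, possibly with private randomization, whose output has finite positive variance in each cluster. This includes the maps $ax+b$ with $a\ne0$ treated in Theorem 3 of [Goel and Faltings, 2019].

## 6 Comparison of Proofs

The shortest earlier argument that we know is the standard completion of the outline given by Goel and Faltings.[^2] It has four steps:

1. Apply Bayes' rule at the reported value, to get $r_y=\log\frac{P(L\mid G,X=y)}{P(L\mid G)}$.
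2. Factor the true posterior as $P(G\mid X=x)\,P(L\mid G,X=x)$.
3. Write $R(x,x)-R(x,y)$ as an average KL divergence between two posteriors, and cite Gibbs' inequality.
4. Write $R(x,x)$ as another average KL divergence, and cite Gibbs' inequality again, with its equality case.

Our proof constructs no posterior at the reported value, does not factor the true posterior, and introduces no divergence. It replaces both appeals to Gibbs' inequality by the single line (4) of the appendix. Step 1 also requires the fitted densities to be correct, whereas our argument does not. This is why Theorem 2 needs no further estimate.

The bound $t\ge1-e^{-t}$ is the same one that proves Gibbs' inequality, so the saving lies in removing the steps around it. A proof must establish or cite something of that strength, because the theorem contains Gibbs' inequality.

**Proposition 3.** *For any strictly positive probability vectors $u,v\in\mathbb R^K$, there is an instance of the belief model with $R(0,0)-R(0,1)=\sum_ku_k\log(u_k/v_k)$.*

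## 7 Scope of the Belief Model

Attribute-wise posteriors are consistent with clusters that are shared across attributes. Suppose that the weights are known, and that the cluster parameters are i.i.d. across clusters and independent across attributes. Suppose also that an agent's measurements are independent given her cluster and the parameters. Then her other measurements are independent of $(G,C,X)$, so (2) is her exact posterior given everything she has measured.

Without attribute-wise posteriors, the theorem is false. In the example of Section 4, give the agent two independent $\mathcal N(C,1)$ measurements $x_1,x_2$, and let her condition on both. Her expected score for reporting $y$ as the first attribute is

$$y\tanh(x_1+x_2)-\log\cosh y.$$

The unique maximizer is $y=x_1+x_2$, which is a false report whenever $x_2\ne0$. The restriction therefore belongs to the theorem and is not a cost of our proof.

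## 8 Conclusions

In this paper, we reduced the main theorem on PPTS to a normalization identity and one elementary inequality. In the original large population model, with true labels and attribute-wise posteriors, the truthful score is at least as good in expectation as every normalized payment. False reports and the zero payment are two cases of this statement. We make no claim about finite populations, or about clusters estimated from the reports, which Goel and Faltings treat in a separate theorem.

## Appendix: Proofs

### A.1 Proof of Theorem 1

Call a real function $s$ of $(G,C)$ *normalized* if $\mathbb E[e^s\mid G]=1$.

**Lemma.** *If $s$ is normalized, then $\mathbb E_x[r_x-s]\ge0$, with equality if and only if $s=r_x$ almost surely.*

*Proof.* We have $t\ge1-e^{-t}$, with equality only at $t=0$. Put $t=r_x-s$ and multiply by $f_C(x)>0$. Since $f_C(x)e^{-r_x}=m(x)$, this gives

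$$f_C(x)\,(r_x-s)\;\ge\;f_C(x)-m(x)\,e^{s}. \tag{4}$$

Both terms on the right have prior mean $p(x)$, by (2) and because $m(x)$ is a function of $G$ and $s$ is normalized. The left side has prior mean $p(x)\,\mathbb E_x[r_x-s]$. This mean is therefore nonnegative, and it is zero exactly when (4) is an equality almost surely. ∎

**(a)** By (1), $s=r_y$ is normalized. The lemma gives $R(x,y)\le R(x,x)$.[^3] The expected cumulative reward is an average of such terms over the attributes and over any randomization by the agent. Truthful reporting maximizes every term.

**(b)** The payment $s=0$ is normalized. The lemma gives $R(x,x)\ge0$, with equality exactly when $f_C(x)=m(x)$ almost surely. Since every $\alpha_k$ is positive, this means $f_1(x)=\dots=f_K(x)$ almost surely.

It remains to determine when this last condition can hold.

- Given $x,\sigma_1,\mu_2,\sigma_2$, at most two values of $\mu_1$ satisfy $f_1(x)=f_2(x)$. If the parameters have a joint density, this event has probability zero for every $x$.
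- For an arbitrary prior, each $\log f_k-\log f_l$ is a polynomial of degree at most two. If the condition holds at three observations, the clusters are almost surely identical. Otherwise it holds at no more than two, which have probability zero because $X$ has a density. The ex-ante payoff is then strictly positive. ∎

### A.2 Proof of Theorem 2

Let $\tilde f_k$ be the limiting fitted densities, which are functions of $G$. The labels are true, so $\hat\alpha_k\to\alpha_k$. A report $y$ therefore earns

$$s=\log\frac{\tilde f_C(y)}{\sum_k\alpha_k\tilde f_k(y)}.$$

Since $P(C=k\mid G)=\alpha_k$, this payment is normalized, and the lemma applies. ∎

### A.3 Proof of Proposition 3

Let $G$ be deterministic, with $\sigma_k=1$, $\mu_k=\log(v_k/u_k)$ and $\alpha_k\propto u_ke^{\mu_k^2/2}$. Substitution gives

$$\frac{\alpha_kf_k(0)}{m(0)}=u_k,\qquad\frac{\alpha_kf_k(1)}{m(1)}=v_k.$$

After observing $0$, the agent thus assigns probability $u_k$ to cluster $k$. In that cluster, $r_0-r_1=\log(u_k/v_k)$. ∎

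## References

[Chen *et al.*, 2020] Yiling Chen, Yiheng Shen, and Shuran Zheng. Truthful data acquisition via peer prediction. In *Advances in Neural Information Processing Systems*, 2020. arXiv:2006.03992.

[Cover and Thomas, 2006] Thomas M. Cover and Joy A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

[Goel and Faltings, 2019] Naman Goel and Boi Faltings. Personalized peer truth serum for eliciting multi-attribute personal data. In *Proceedings of the 35th Conference on Uncertainty in Artificial Intelligence*, PMLR 115, pages 18–27, 2019.

[Kelly, 1956] John L. Kelly, Jr. A new interpretation of information rate. *Bell System Technical Journal*, 35(4):917–926, 1956.

[Kong and Schoenebeck, 2019] Yuqing Kong and Grant Schoenebeck. An information theoretic framework for designing information elicitation mechanisms that reward truth-telling. *ACM Transactions on Economics and Computation*, 7(1), 2019. arXiv:1605.01021.

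[Mytsyk *et al.*, 2026] Serhii Mytsyk, Yiming Zhang, and Vikram Krishnamurthy. Mitigating LLM sycophancy with RL-based fine-tuning: Bayesian Truth Serum approach. arXiv:2608.25267, 2026.

[Nguyen *et al.*, 2010] XuanLong Nguyen, Martin J. Wainwright, and Michael I. Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Transactions on Information Theory*, 56(11):5847–5861, 2010.

[Prelec, 2004] Dražen Prelec. A Bayesian truth serum for subjective data. *Science*, 306(5695):462–466, 2004.

[Radanovic and Faltings, 2015] Goran Radanovic and Boi Faltings. Incentive schemes for participatory sensing. In *Proceedings of the 2015 International Conference on Autonomous Agents and Multiagent Systems*, pages 1081–1089, 2015.

[Schoenebeck and Yu, 2020] Grant Schoenebeck and Fang-Yi Yu. Learning and strongly truthful multi-task peer prediction: A variational approach. arXiv:2009.14730, 2020.

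[^1]: The model and theorem numbers follow the version titled *Personalized Peer Truth Serum for Crowdsourcing Multi-Attribute Personal Data*.

[^2]: Their full proof is in a separate online appendix, which we have not consulted. The four steps are our rendering of the outline in their Section 5.

[^3]: No integrability assumption is needed. The right side of (4) is integrable, so $\mathbb E_x[r_x-s]$ exists in $[0,\infty]$. Taking $s=0$ shows that $R(x,x)$ exists. If it is finite, then $\mathbb E_x[s]$ exists in $[-\infty,R(x,x)]$. If it is infinite, no payment can exceed it.
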